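# LOWER BOUNDS FOR BLOCK DIAGONALIZING NON-ULTRAMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a Parisi matrix with $R$ steps of replica symmetry breaking, symmetry alone diagonalizes the Hessian outside a sector of dimension $n(R+1)$, where blocks of size $R+1$ remain. We ask whether another residual symmetry can do as well. We take $n$ to be an integer and admit every transitive group that leaves $R+1\ge2$ different overlaps. Suppose that each overlap is realized by $t\ge4$ mutually equidistant replicas. Then neither the dimension nor the block size can be lowered, and only ultrametric patterns attain either of them. This uniqueness fails for $t=3$. There is also a gap: for a non-ultrametric pattern the undiagonalized sector has dimension at least $n\,(R+(t-1)/17)$, while for all $R\ge1$ and $t\ge4$ there are such patterns with dimension below $n(R+2t)$. For primitive groups we prove the lower bound $n^{4/3-o(1)}$ with no assumption on $t$, and give examples below $2n^{3/2}$.

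PACS classification numbers: 75.10.Nr, 02.20.-a.

## 1. Introduction

In the replica theory of disordered systems, a phase with many equilibrium states is described by an order parameter that is invariant under only a subgroup of the permutations of $n$ replicas. The subgroup in general use is that of Parisi, which arranges the replicas in nested boxes and makes their overlaps ultrametric [1]. One of its virtues is that fluctuations around it are tractable. Temesvári, De Dominicis and Kondor [2] showed that a single change of basis diagonalizes every four-index matrix with this symmetry on all but $n(R+1)$ of the $\frac12n(n-1)$ dimensions of replica space. What is left consists of blocks of size $R+1$. The result was later rederived by the replica Fourier transform [3] and from the representations of wreath products [4].

These works take the subgroup as given, and for that subgroup the blocks are irreducible. The remaining way to improve the reduction by symmetry is to break the symmetry differently. Our purpose is to bound what can be gained in this way. The condition of [2], that successive box sizes have ratio at least four, has a natural counterpart for any transitive subgroup. Under it we find that no choice does better than Parisi's and that every non-ultrametric choice does strictly worse. When the counterpart $t$ of this ratio is large, the least possible loss is of order $nt$ dimensions.

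The closest earlier result we know comes from the theory of association schemes. Tanaka [5] proved that the non-primary irreducible modules of the Terwilliger algebra of a commutative scheme are all one-dimensional exactly when the scheme is a wreath product of one-class schemes and abelian group schemes. Bastian and Humphries [6] have since determined the instances in several families. In replica language these results concern ordered pairs and the case of exact equality. Our first theorem is a counterpart for unordered pairs, with no assumption of commutativity. The other two measure the loss when equality fails, on which these classifications give no bound. Ultrametricity has also been deduced from stability properties of the Gibbs measure [7,8], but no such input is used here.

As in [2], $n$ is a positive integer and nothing is assumed about the matrices beyond their symmetry. We make no claim about the limit $n\to0$, and a particular Hessian may of course be simpler than a generic one.

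The paper is organized as follows. Sec. 2 contains the definitions and the three theorems. Sec. 3 treats the case of equality. In Sec. 4 we prove the gap, and in Sec. 5 we construct patterns showing that its order is right. The longer part of the proof of the third theorem is given in the Appendix.

## 2. Definition of a generic symmetry breaking pattern

Let $G$ be a transitive group of permutations of the $n$ replicas. Its orbits $\Gamma_0,\dots,\Gamma_R$ on unordered pairs will be called **levels**. An invariant order parameter takes one value on each level. Transitivity and $R\ge1$ are assumed throughout. We call $G$ **ultrametric** if, after relabelling, its levels are those of a Parisi matrix with box sizes $n=p_0>p_1>\dots>p_{R+1}=1$.

A union $\Gamma$ of levels is regarded as a graph, and $\Gamma(\alpha)$ is the set of neighbours of $\alpha$. Let $t$ be the largest number such that every level contains a clique of $t$ replicas. Each pair then lies in a $t$-clique of its own level. For Parisi's group $t=\min_k p_k/p_{k+1}$, so the stipulation $p_k/p_{k+1}>3$ of [2] reads $t\ge4$.

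Replica space $Q$ consists of the real symmetric $n\times n$ matrices with zero diagonal, with scalar product $\frac12{\rm Tr}(qq')$ and orthonormal basis $|\alpha\beta\rangle$. The subspace supported on $\Gamma$ is $Q_\Gamma$, and $Q_i=Q_{\Gamma_i}$. We also write $V=\mathbb R^n$. The matrices to be diagonalized are the real symmetric operators $M$ on $Q$ that commute with $G$.

Decompose $Q$ into real irreducible representations. On a representation occurring once, every $M$ is a scalar. On the sum of $m\ge2$ equivalent ones, the operators $M$ include $A\otimes1$ for every real symmetric $m\times m$ matrix $A$. These generate the full matrix algebra, so they have no common eigenvector and cannot be simultaneously reduced to blocks smaller than $m$. We therefore define:

- the **block size** $B$, the largest multiplicity $m$;
- the **coupled sector**, the sum of all constituents with $m\ge2$, and its dimension $D$.

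Thus $D$ is the codimension of the span of the common eigenvectors of all $M$. For Parisi's group with $t\ge4$ one has $B=R+1$ and $D=n(R+1)$ [2,4].

**Theorem 1.** *If $t\ge3$, then $B\ge R+1$ and $D\ge n(R+1)$. If $t\ge4$ and equality holds in either bound, then $G$ is ultrametric. For $t=3$ there are non-ultrametric groups with equality in both.*

**Theorem 2.** *If $t\ge3$ and $G$ is not ultrametric, then*
$$D\ge n\Big(R+\frac{t-1}{17}\Big).\tag{1}$$
*For every $R\ge1$ and $t\ge4$ there is a non-ultrametric $G$ with these parameters and $D<n(R+2t-3)$.*

The last result needs no cliques. Choose a maximal chain of $G$-invariant partitions, running from the whole set down to single replicas. Two consecutive partitions form a **stage**, and we call their classes boxes and sub-boxes. The number $N$ of sub-boxes in a box is the branching number of the stage. A pair belongs to the stage if its members lie in the same box but in different sub-boxes. Every level belongs to exactly one stage. A stage carrying more than one level is **split**. If no stage is split, $G$ is ultrametric.

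**Theorem 3.** *If a stage with branching number $N$ is split, then*
$$1+\frac Dn\ \ge\ \frac1{13}\,N^{1/3}\exp\Big(-\frac12\sqrt{\ln N}\Big).\tag{2}$$
*In particular, $D\ge n^{4/3-o(1)}$ for every primitive $G$ with $R\ge1$. For every square $n\ge16$ there is such a group with $D<2n^{3/2}$.*

Here primitive means that $G$ preserves no nontrivial partition, so that there is a single stage and $N=n$. By (2), a coupled sector of dimension $O(n)$ forces every stage of sufficiently large branching number to be an ordinary Parisi step.

## 3. The smallest blocks

*The lower bounds*

Define $\iota_i:V\to Q_i$ by
$$(\iota_iv)_{\alpha\beta}=v_\alpha+v_\beta,\qquad\{\alpha,\beta\}\in\Gamma_i.\tag{3}$$
This map commutes with $G$. For $t\ge3$ it is injective, because every replica lies in a triangle of $\Gamma_i$. Hence $Q$ contains $R+1$ copies of $V$, one on each level, and both inequalities of Theorem 1 follow. For Parisi's group these copies make up the first two families of [2].

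*The case of equality*

Let $t\ge4$, and suppose $B=R+1$ or $D=n(R+1)$. In either case, every copy in $Q$ of a constituent of $V$ lies in $\bigoplus_i\iota_iV$. Every map $V\to Q_i$ commuting with $G$ is therefore of the form $\iota_iC$, with $C$ an invariant $n\times n$ matrix.

Write $[\alpha,\gamma]$ for the orbit of an ordered pair, allowing $\alpha=\gamma$. Let $\Lambda_i$ be the graph whose vertices are these orbits, with $[\alpha,\gamma]$ joined to $[\beta,\gamma]$ whenever $\{\alpha,\beta\}\in\Gamma_i$. Loops are allowed and count as edges. Any function $\phi$ on the edges defines a map $V\to Q_i$ commuting with $G$, with matrix elements $\phi([\alpha,\gamma],[\beta,\gamma])$. So every $\phi$ has the form $\phi(s,s')=C(s)+C(s')$. Counting dimensions, we obtain:

$$\text{no subgraph of }\Lambda_i\text{ has more edges than vertices.}\tag{4}$$

Take a clique $\alpha_1,\dots,\alpha_4$ of $\Gamma_i$ and any replica $\gamma$. If the four orbits $[\alpha_j,\gamma]$ coincide in groups of sizes $(1,1,1,1)$, $(2,1,1)$ or $(2,2)$, we get respectively 6 edges on 4 vertices, 4 on 3, or 3 on 2. Hence

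$$\text{at least three of the four orbits }[\alpha_j,\gamma]\text{ are equal.}\tag{5}$$

With $\gamma=\alpha_j$, this says that $s_j=[\alpha_k,\alpha_j]$ is the same for all $k\ne j$. Each of $s_1,s_2,s_3$ is then the transpose of the other two, so they are symmetric. Thus each level is a single orbit of ordered pairs. Two levels $l,m$ are joined in $\Lambda_i$ exactly when some triangle of replicas has sides $(i,l,m)$.

For $i\ne m$, write $i\prec m$ if there is a triangle $(i,m,m)$. In that case $\Lambda_m$ contains the edge $\{i,m\}$. It always has a loop at $m$, so by (4) it has no loop at $i$. Hence $i\prec m$ excludes $m\prec i$.

Suppose a triangle has three different sides. Extend any one side to a 4-clique and apply (5) to the opposite vertex. This shows that each side precedes one of the other two. The sides can therefore be named so that $i\prec l\prec m\prec i$. But then $\Lambda_m$ has loops at $m$ and $i$ and the edges $\{l,m\}$, $\{i,l\}$, contrary to (4). So every triangle has two equal sides.

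Any two levels meet at every replica, and are therefore comparable under $\prec$. Moreover, if $i\prec m$, every triangle with sides $i$ and $m$ has third side $m$.

Now let $i\prec l\prec m$. Take a triangle $\alpha\beta\gamma$ with $\alpha\beta$ on level $i$ and the other sides on level $l$, and take $\mu\in\Gamma_m(\gamma)$. Both $\mu\alpha$ and $\mu\beta$ are on level $m$, so $i\prec m$. Thus $\prec$ is a linear order, and we may number the levels so that $R\prec\dots\prec1\prec0$. For each $k$, the relation "$\alpha=\beta$, or $\alpha\beta$ has level at least $k$" is then an invariant equivalence relation. Its classes have a common size $p_k$, and $G$ is ultrametric.

*The exception at $t=3$*

Let $G$ consist of the maps $x\mapsto\pm x+b$ of $\mathbb F_3^{\,h}$, with $h\ge2$. The levels are the directions of lines, and $t=3$. Sending a pair to the third point of its line identifies each $Q_i$ with $V$. Any two points can be exchanged by $G$, so all invariant matrices on $V$ are symmetric. They consequently commute, and $V$ has no repeated constituent. Hence $B=R+1$ and $D=n(R+1)$. Three non-collinear points form a triangle with three different sides, so $G$ is not ultrametric. This completes the proof of Theorem 1.

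## 4. The coupled sector of a non-ultrametric pattern

Let $S=Q\oplus V$ be the space of all real symmetric matrices, with $V$ as the diagonal and the same scalar product. It can be decomposed in two invariant ways: by the position of the matrix elements, and by the invariant subspaces of $V$ between which a matrix acts. A constituent that occurs only once must respect both decompositions. We shall show that in a split stage the two are far from compatible.

For a union $\Gamma$ of levels write $Q_\Gamma=Q_\Gamma^0\oplus Q_\Gamma^1$, where $Q^0_\Gamma$ is the sum of the constituents that occur only once in $S$. Put $D_\Gamma=\dim Q_\Gamma^1$. This quantity is additive over levels, and
$$\sum_iD_{\Gamma_i}\le D+n.\tag{6}$$
For $t\ge3$, eq. (3) shows that every constituent of $V$ is already repeated in $Q$. Therefore
$$\sum_iD_{\Gamma_i}=D,\qquad D_{\Gamma_i}\ge n\qquad(t\ge3).\tag{7}$$

*The basic inequality*

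Let $E\neq0$ be an invariant orthogonal projector on $V$, and let $\Gamma$ be a nonempty union of levels. Define
$$\tau=\sum_{\beta\in\Gamma(\alpha)}E_{\beta\beta},\qquad
\eta=\sum_{\beta\in\Gamma(\alpha)}\ \sum_{\gamma\notin\Gamma(\alpha)}E_{\beta\gamma}^2,\qquad\kappa=\eta/\tau,$$
and let $d$ be the dimension spanned by the columns of $E$ labelled by $\Gamma(\alpha)$. None of these depends on $\alpha$. Since $E^2=E$, we have $0\le\kappa\le1$.

**Lemma 1.** *With this notation,*
$$D_\Gamma\ge n\eta,\qquad D_\Gamma\ge n\Big(\frac d2-\tau\Big),\qquad D_\Gamma\ge nd\,\frac{\kappa}{2+\kappa}.\tag{8}$$

*Proof.* The operator $Lq=Eq+qE$ on $S$ is symmetric, commutes with $G$, and has its eigenvalues in $\{0,1,2\}$. Let $P$ project onto $Q_\Gamma$, and consider $T=PLP$ and $U=(1-P)LP$ on $Q_\Gamma$.

Each constituent of $Q_\Gamma^0$ lies in an eigenspace of $L$. So $U$ vanishes on $Q^0_\Gamma$, and the nonzero eigenvalues of $T$ there are at least 1. Let $\theta_1,\dots,\theta_{D_\Gamma}$ be the eigenvalues of $T$ on $Q^1_\Gamma$. From $L^2\le2L$ we get $U^{\mathsf T}U\le2T-T^2$. Hence
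$${\rm Tr}\,U^{\mathsf T}U\le\sum_j\theta_j(2-\theta_j)\le\min\Big\{D_\Gamma,\ 2\sum_j\theta_j\Big\},\tag{9}$$
$${\rm rank}\,T\le D_\Gamma+{\rm Tr}\,T-\sum_j\theta_j.\tag{10}$$

We now estimate the two traces and the rank. First, $\langle\alpha\beta|L|\alpha\beta\rangle=E_{\alpha\alpha}+E_{\beta\beta}$, so ${\rm Tr}\,T=n\tau$.

Second, the $(\beta,\gamma)$ element of the matrix $L|\alpha\beta\rangle$ is $E_{\alpha\gamma}$ for $\gamma\ne\alpha,\beta$, and $2E_{\alpha\beta}$ for $\gamma=\beta$. The same holds with $\alpha$ and $\beta$ exchanged. Thus, for $\{\alpha,\beta\}\in\Gamma$,
$$\|U|\alpha\beta\rangle\|^2\ge\sum_{\gamma\notin\Gamma(\beta)}E_{\alpha\gamma}^2+\sum_{\gamma\notin\Gamma(\alpha)}E_{\beta\gamma}^2 .$$
Summing over $\Gamma$ gives ${\rm Tr}\,U^{\mathsf T}U\ge n\eta$.

Third, $\langle q|T|q\rangle={\rm Tr}(qEq)$, so $Tq=0$ exactly when $Eq=0$. For each $\alpha$ select $d$ neighbours $\beta$ whose columns of $E$ are independent. After reversing the order of the replicas if necessary, at least $nd/2$ of the selections have $\beta<\alpha$. Let $q$ be a nonzero combination of the corresponding vectors $|\alpha\beta\rangle$, and let $\alpha$ be the largest replica that occurs in it. Column $\alpha$ of $Eq$ is a nontrivial combination of independent columns, so $Eq\ne0$. Hence ${\rm rank}\,T\ge nd/2$.

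Now (9) gives $D_\Gamma\ge n\eta$ and $\sum_j\theta_j\ge n\eta/2$, and (10) gives
$$\tfrac12nd\le D_\Gamma+n\tau-\tfrac12n\eta .$$
This implies the second bound. For $\kappa>0$ the right side equals $D_\Gamma+n\eta(1/\kappa-1/2)$, which is at most $D_\Gamma(1/\kappa+1/2)$. This is the third bound. ∎

Fix a split stage. Let $p$ be the size of its sub-boxes, $Y$ the set of the $N$ sub-boxes of one box, and $H$ the stabilizer of that box. By maximality of the chain, $H$ is primitive on $Y$. We call its orbits on unordered pairs of $Y$ **colours**, and carry them over to the other boxes by $G$. The replica pairs lying over a colour form a union of levels. The stage is of the first kind if there is one colour, and of the second kind otherwise.

*Split stages of the first kind*

Let $E$ be the average over sub-boxes: $E_{\alpha\beta}=1/p$ if $\alpha,\beta$ share a sub-box, and zero otherwise. Let $\Gamma$ be a union of levels of the stage. Then $d$ is the number of sub-boxes that meet $\Gamma(\alpha)$.

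Between two sub-boxes of a box, $\Gamma$ is a $p\times p$ matrix of zeros and ones, whose density $\sigma$ does not depend on the two sub-boxes. Let $r_1,\dots,r_{2p}$ be its row and column sums, so that $\sum r_j=2\sigma p^2$. Centring the rows and columns leaves a matrix of squared norm $\sigma p^2-\sum r_j^2/p+\sigma^2p^2\ge0$. Hence $\sum r_j^2\le\sigma(1+\sigma)p^3$. This pair of sub-boxes contributes $\sum r_j/p$ to $n\tau$ and $\sum r_j^2/p^2$ to $n(\tau-\eta)$. It follows that $\kappa\ge(1-\sigma)/2$, and by (8),
$$D_\Gamma\ge nd/9\qquad\text{whenever }\sigma\le\tfrac12.\tag{11}$$

Since the stage is split, some single level $\Gamma$ has $\sigma\le\frac12$. The members of one of its cliques lie in different sub-boxes, so $d\ge t-1$. With (7) this proves (1) for such a stage.

We can also dispense with cliques. If this level has $d<(N-1)/4$, replace it by the set $\Gamma'$ of pairs of the stage in which at least one member has a $\Gamma$-neighbour in the sub-box of the other. This is a union of levels, with density at most $2d/(N-1)<\frac12$. Given $\alpha$, every other sub-box of its box contains a replica with a $\Gamma$-neighbour in the sub-box of $\alpha$. So $\Gamma'(\alpha)$ meets $N-1$ sub-boxes. In either case (6) and (11) give
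$$1+D/n\ge(N-1)/36.\tag{12}$$

*Split stages of the second kind*

By primitivity, each colour $g$ is a connected graph on $Y$. Denote its valency by $k_g$ and the neighbourhood of $x$ by $g(x)$. Put
$$\varepsilon_g(x,y)=|g(x)\setminus g(y)|/k_g .$$
This is symmetric in $x,y$ and obeys the triangle inequality. For $x\ne y$ it depends only on the colour $c$ of $\{x,y\}$, and we write it as $\varepsilon_g(c)$. It is positive: otherwise the connectedness of $c$ would make all the sets $g(x)$ equal, whereas $x\notin g(x)$.

**Lemma 2.** *If $k_g\le k_c$ and $2k_g<N$, then $\varepsilon_g(c)>\frac14$.*

*Proof.* Balls of radius 3 in the graph $c$ have more than $2k_g$ points. This is clear if they are all of $Y$. Otherwise there is a geodesic of length 3, and the unit balls about its ends are disjoint and lie within distance 3 of its second vertex.

Now $\sum_y(1-\varepsilon_g(x,y))=k_g$, and all terms are nonnegative. Keep only $x$ itself, $k_g$ of its $c$-neighbours, and $k_g$ further points within distance 3. With $\varepsilon=\varepsilon_g(c)$ we find
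$$k_g\ge1+k_g(1-\varepsilon)+k_g(1-3\varepsilon),$$
so $\varepsilon>\frac14$. ∎

Let $E$ be an $H$-invariant orthogonal projector on $\mathbb R^Y$, of rank $0<f<N$. Its diagonal elements are $f/N$, and $\sum_{x\ne y}E_{xy}^2=f(1-f/N)$. Let $w_c$ be the fraction of this sum that comes from colour $c$.

Lift $E$ to $V$ by giving the value $E_{xy}/p$ to two replicas in sub-boxes $x,y$ of a common box, and zero to replicas in different boxes. The lift is a $G$-invariant projector. If $\Gamma$ lies over a union of colours, the quantities $\tau,\eta,d$ equal their analogues computed on $Y$. For a single colour $g$, averaging over the base point gives
$$\tau_g=\frac{k_gf}N,\qquad
\eta_g=\frac{k_g}N\sum_{x,y}E_{xy}^2\,\varepsilon_g(x,y),\qquad
\kappa_g=\Big(1-\frac fN\Big)\sum_cw_c\,\varepsilon_g(c).\tag{13}$$

The orthogonal complement of the constants in $\mathbb R^Y$ is reducible. If it were not, the invariant symmetric matrices would form a two-dimensional space and there would be one colour. So we can choose $E$ orthogonal to the constants, with $f<N/2$. Let $g$ be a colour of least valency. Lemma 2 and (13) give $\kappa_g>\frac18$. Since $\tau$ is additive and $\eta$ is subadditive over levels, some single level $\Gamma$ lying over $g$ also has $\kappa>\frac18$.

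A clique of $\Gamma$ through $\alpha$ gives $t$ points of $Y$, any two of which have colour $g$. The Gram matrix of their columns of $E$ has diagonal elements $f/N$ and off-diagonal elements $\omega f/N$, with a common $\omega$. Here $\omega<1$: otherwise the connectedness of $g$ would make all columns of $E$ equal, although they sum to zero. Also $1+(t-1)\omega\ge0$, so $1+(t-2)\omega>0$. Any $t-1$ of these columns are therefore independent, and $d\ge t-1$.

By (8), $D_\Gamma\ge n(t-1)/17$. By (7), each of the other $R$ levels contributes at least $n$. A non-ultrametric group has a split stage of one kind or the other, so (1) is proved.

## 5. Non-ultrametric patterns with a small coupled sector

*The square array*

Let $t\ge4$. Arrange $n=t^2$ replicas in a square, and let $G$ be generated by the permutations of rows, the permutations of columns, and transposition. There are two levels: the pairs sharing a row or a column, and all other pairs. Both are connected graphs whose largest cliques have size $t$. So $G$ is primitive, has $R=1$, and is not ultrametric.

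Passing to a subgroup cannot decrease $D$, so we may work with $S_t\times S_t$. As representations of $S_t$, the symmetric $t\times t$ matrices with zero diagonal and the antisymmetric ones are
$$Q^+=[t]\oplus[t-1,1]\oplus[t-2,2],\qquad Q^-=[t-1,1]\oplus[t-2,1,1].$$
The two levels carry $(Q^+\otimes\mathbb R^t)\oplus(\mathbb R^t\otimes Q^+)$ and $(Q^+\otimes Q^+)\oplus(Q^-\otimes Q^-)$. The constituent $[t-2,2]\otimes[t-2,2]$ occurs only once, as do the three that involve $[t-2,1,1]$. Counting the remaining dimensions,
$$D\le t^2(t-1)+t^2(t-2)+(t-1)^2<n(2t-2).\tag{14}$$
This is the example required in Theorem 3, and in Theorem 2 for $R=1$.

*Adding a Parisi step*

Suppose $G$ has parameters $R\ge1$, $t\ge4$, and can exchange any two replicas, as the group of the square can. Let $G'=G\wr S_t$ act on $t$ copies of the replicas, so that $n'=tn$ and $V'=\mathbb R^{n'}$. It has the same $t$, can again exchange any two replicas, and is non-ultrametric if $G$ is. It has one new level, made of the pairs joining different copies. Write its replica space as $Q_{\rm old}\oplus Q_{\rm new}$. By (3), $Q_{\rm new}\cong V'\oplus Q_*$ for some $Q_*$.

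Any two new pairs can be exchanged by $G'$. One exchanges their ends inside each copy that they share, and swaps the copies containing the other ends. So all invariant matrices on $Q_{\rm new}$ are symmetric, and $Q_{\rm new}$ has no repeated constituent.

Next, $G'$ has as many orbits on (old pair, new pair) as on (old pair, replica). Indeed, the new pair or the replica either meets the copy containing the old pair in one point, which determines the orbit, or misses that copy, which gives one orbit per old level. These orbit numbers are the dimensions of the spaces of invariant maps from $Q_{\rm new}$ and from $V'$ into $Q_{\rm old}$. Hence $Q_*$ shares no constituent with $Q_{\rm old}$, and lies outside the coupled sector.

Finally, let $W$ be a constituent occurring once in the replica space of $G$. By (3) it does not occur in $V$, and in particular it is nontrivial. Its $t$ copies are inequivalent under $G^t$ and are permuted transitively, so their sum is irreducible under $G'$. Restriction to $G^t$ shows that this sum occurs neither in $V'$ nor elsewhere in $Q_{\rm old}$. It too lies outside the coupled sector.

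We conclude that $D'\le tD+n'$, that is, $D'/n'\le D/n+1$. Starting from (14) and adding $R-1$ steps gives $D<n(R+2t-3)$. This completes the proof of Theorem 2.

To summarize, for all $R\ge1$ and $t\ge4$ the infimum of $D/n-R$ over non-ultrametric patterns lies between $(t-1)/17$ and $2t-3$, whereas Parisi's pattern has the value 1. For primitive groups we have not determined the optimal exponent of $n$. Theorem 3 places it between $4/3$ and $3/2$.

## Appendix

Here we prove (2). The proof adapts three known devices: the distinguishing numbers of Babai [9], the absolute bound for two-distance sets [10], and the covering argument of Ruzsa [11]. Each is derived in the form we need.

Put $\rho=1+D/n$. We may assume
$$\rho<N^{1/3}/10,\tag{A.1}$$
since (2) is immediate otherwise. In particular $N>1000$. Then (12) rules out a stage of the first kind, so we use the notation introduced for the second kind.

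*(i) A sparse map between two colours.* We claim that
$$\rho\ge\frac1{2\varepsilon_g(c)}\qquad\text{for }c\ne g.\tag{A.2}$$
Let $\Gamma$ and $\Gamma'$ be the sets of replica pairs over $c$ and $g$, and put $\varepsilon=\varepsilon_g(c)$. Consider the invariant map $Q_\Gamma\to Q_{\Gamma'}$ given by
$$|\alpha\beta\rangle\ \longmapsto\sum_{\gamma\in\Gamma'(\alpha)\setminus\Gamma'(\beta)}|\alpha\gamma\rangle\ +\sum_{\gamma\in\Gamma'(\beta)\setminus\Gamma'(\alpha)}|\beta\gamma\rangle .$$
Its matrix has $|\Gamma|$ columns, each with $2\varepsilon k_gp>0$ nonzero elements, and $nk_gp/2$ rows. The number of nonzero elements in a row depends only on the colour of the underlying pair of sub-boxes. It is therefore $4\varepsilon|\Gamma|/n$ in every row.

A set of rows spanning the row space must cover every column, so the rank is at least $n/(4\varepsilon)$. The constituents of the image occur in both $Q_\Gamma$ and $Q_{\Gamma'}$. Hence $D$ is at least twice the rank, which proves (A.2).

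*(ii) One constituent fills almost all of $\mathbb R^Y$.* Let $\Delta(c)=\sum_gk_g\varepsilon_g(c)$, and let $\Delta$ be its minimum over the colours. Sum the first bound of (8) over the colours, using (6) and (13). For any invariant projector of rank $f$ on $\mathbb R^Y$ this gives
$$\rho\ge\Delta f(N-f)/N^2 .$$

There is a colour $c$ with $k_c\le(N-1)/2$ and $\Delta(c)\le2\Delta$. Indeed, if the minimizing colour has larger valency, its graph has diameter at most 2, and any other colour will do by the triangle inequality. The colours $g\ne c$ have total valency at least $(N-1)/2$, so one of them has $\varepsilon_g(c)\le4\Delta/(N-1)$. By (A.2), $\rho\ge(N-1)/(8\Delta)$. Multiplying the two bounds,
$$\rho^2\ge\frac{f(N-f)}{9N}.\tag{A.3}$$

If all irreducible constituents of $\mathbb R^Y$ had dimension at most $2N/3$, some sum of them would have $N/3\le f\le2N/3$. Then $\rho^2\ge2N/81$, contrary to (A.1). So there is an irreducible subspace $W$ of dimension greater than $2N/3$. From now on $E$ is the projector onto $W^\perp$. Its rank satisfies $f<N/3$ and, by (A.3), $f\le14\rho^2$.

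*(iii) The columns of $E$.* The adjacency matrix $A_c$ of a colour acts on $W$ as a scalar $a_c$, and $\sum_ca_c=-1$. Suppose all $a_c$ were $0$ or $-1$. Then exactly one colour $c$ would have $a_c=-1$. The matrix $1-E$ is constant on each colour, and its elements are fixed by the traces ${\rm Tr}\,A_g(1-E)=a_g(N-f)$. This would give
$$1-E=(1-f/N)(1-A_c/k_c).$$
Since $c$ is connected, $W^\perp$ would consist of the constants. But their complement is reducible, as shown in Sec. 4.

So some $a=a_c$ differs from $0$ and $-1$. The matrix $F=A_c-a1$ satisfies $F=EFE$ and
$$(F_{xy})^2-F_{xy}=(a^2+a)\,\delta_{xy}.$$
Restrict this identity to $K$ points whose columns of $E$ span $d$ dimensions. There $F$ has rank at most $d$, and its elementwise square has rank at most $d(d+1)/2$. Hence
$$K\le\tfrac12d(d+3)\le2d^2.\tag{A.4}$$

*(iv) Small and large colours.* For a union of colours of total valency $K$, the second bound of (8) and (A.4) give
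$$\rho\ge\sqrt{K/8}-14\rho^2K/N .$$
This is impossible for $32\rho^2<K\le K_1$, where $K_1=N^2/(6272\rho^4)$. By (A.1), $K_1>64\rho^2$. Each colour is therefore either small, with valency at most $32\rho^2$, or large, with valency above $K_1$. Adding the small colours one at a time cannot jump over the excluded interval. So their total valency is also at most $32\rho^2$, and a large colour exists.

Suppose $g$ were the only large colour. Then $N-k_g\le33\rho^2$, and $\varepsilon_g(c)\le(N-k_g)/k_g\le66\rho^2/N$ for any other colour $c$. By (A.2), $\rho^3\ge N/132$, contrary to (A.1). There are thus at least two large colours.

*(v) Every colour displaces a large one.* Fix a colour $c$, and let $\varepsilon$ be the maximum of $\varepsilon_g(c)$ over large $g$. We claim that
$$\varepsilon\ge\tfrac14\exp\big(-\tfrac32\sqrt{\ln N}\big).\tag{A.5}$$
We may assume $\varepsilon<\frac14$. Define $m\ge1$ by $3^{m-1}\le1/(4\varepsilon)<3^m$.

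Measure distances in the graph $c$, and let $v(u)$ be the size of a ball of radius $u$. The distance between two points depends only on their colour. Let $l$ be a large colour for which this distance, $s$, is least. If $g$ is a large colour of least valency, Lemma 2 and the triangle inequality give $\frac14<\varepsilon_g(l)\le s\varepsilon$. Thus $s>3^{m-1}$.

Fix $x\in Y$ and $0\le j<m$, and put $u=(3^j-1)/2$. Among the points at distance $2u+1$ from $x$, take a maximal set $Z$ with mutual distances greater than $2u$. The balls of radius $u$ about them are disjoint, so $|Z|\le v(3u+1)/v(u)$.

A geodesic from $x$ to any $y\in l(x)$ passes through a point at distance $2u+1$ from $x$. That point is within $2u$ of some $z\in Z$. So $y$ is within $s-1$ of $z$, and $y\notin l(z)$. The sets $l(x)\setminus l(z)$, $z\in Z$, therefore cover $l(x)$. Each has at most $3^j\varepsilon k_l$ elements, so
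$$\frac{v\big((3^{j+1}-1)/2\big)}{v\big((3^j-1)/2\big)}\ge|Z|\ge\frac1{3^j\varepsilon}>3^{m-j}.$$
Multiplying over $j$ gives $N\ge3^{m(m+1)/2}$. Hence $3^m\le\exp(\frac32\sqrt{\ln N})$, which proves (A.5).

*(vi) Conclusion.* By (A.4), each large colour has $d\ge\sqrt{K_1/2}=N/(112\rho^2)$. By (13) and (A.5), the sum of $\kappa_g$ over the large colours is at least $\frac16\exp(-\frac32\sqrt{\ln N})$. Summing the third bound of (8) over these colours, with $\kappa/(2+\kappa)\ge\kappa/3$, we obtain
$$\rho^3\ge\frac N{2016}\exp\Big(-\frac32\sqrt{\ln N}\Big).$$
Since $2016<13^3$, this proves (2) and completes the proof of Theorem 3.
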